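# Worst-Case Analysis of Dense Associative Memory: Sharp Capacity under Pairwise Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense Associative Memory (DAM) of order $n$ stores about $N^{n-1}$ random patterns in $N$ neurons. Gaikwad (2026) proposed extending retrieval guarantees to arbitrary pattern sets through checkable separation conditions, and measured separation by the largest pairwise overlap $\beta$. We determine how many patterns any guarantee based on $\beta$ can cover, for every $n\ge3$.

For the Hebbian energy and $\rho N$ adversarial errors, with $\rho$ below an explicit constant, the worst-case capacity as $\beta\to0$ is
$$(1+o(1))\,\frac{\rho\,(1/2-\rho)^{n-1}}{\big(\rho(1-\rho)\,\beta\big)^{n/2}}.$$
Below this threshold, every separated family is retrieved in $O(\log N)$ sweeps and tolerates linearly many corruptions per sweep. Above it, a spurious strict equilibrium can lie within distance $\rho N$ of a pattern. We then give a different energy of the same order that retrieves every separated family of $c_n\beta^{-(n-1)}$ patterns from linearly many errors. This is optimal up to the constant, even among networks that only have to correct one error.

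Full proofs appear in the appendix.

## 1 Introduction

DAM [2] encodes patterns $\xi^1,\dots,\xi^p\in\{-1,+1\}^N$ in the Hebbian energy
$$E(x)=-N\sum_{\mu=1}^p m_\mu(x)^n,\qquad m_\mu(x)=\frac1N\sum_{i=1}^N\xi_i^\mu x_i .$$
Retrieval starts from a corrupted pattern and flips neurons that lower $E$.

The classical capacity estimates assume independent random patterns. Gaikwad [1] instead seeks convergence and robustness guarantees for arbitrary separated patterns, at loadings up to order $N^{n-1}$. The hypotheses in [1] range over every state of a basin. The quantity computed in its experiments is the largest overlap $\beta$ between two patterns. Those experiments show correlated families failing at loadings where random ones succeed, and leave open what $\beta$ can guarantee.

This work answers that question, both for the Hebbian energy and for the best energy of order $n$. When $\beta$ is a large constant times $\sqrt{(\log N)/N}$, the scale of overlaps among random patterns, the two worst-case capacities are
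$$\Theta\big((N/\log N)^{n/4}\big)\qquad\text{and}\qquad\Theta\big((N/\log N)^{(n-1)/2}\big).$$
The first is the most that a better analysis of the Hebbian energy can deliver. The second is the most that a better learning rule can deliver.

Section 4 states the results, Section 5 describes the method, and Appendix A contains the proofs.

## 2 Related Work

Storage and attraction of random patterns are studied in [2–7]. Our way of proving contraction, by comparing the wrong neurons with the wrongly driven neurons, goes back to Komlós and Paturi [4]. Lucas and Krotov [8] treat patterns sampled from a linear code. For deterministic patterns, Personnaz, Guyon and Dreyfus [9] obtain an attraction radius of about $N/(2p)$ in pairwise networks with orthogonal patterns. Their projection rule was extended to higher orders in [10].

The closest techniques come from tensor decomposition. Kileel, Klock and Pereira [11, Remark 8] record the Gershgorin bound $\sum_\mu|m_\mu(x)|^n\le1+(p-1)\beta^{\lfloor n/2\rfloor}$. It suggests the scale $\beta^{-n/2}$ for even $n$, but does not locate a retrieval threshold. They also analyze an objective built from the inverse Gram matrix of the tensor powers of the components. Our energy for even $n$ replaces that inverse by a spectral projector. Their landscape theorems need either small $p\beta$, or restricted isometry together with a bounded inverse Gram matrix. Sharan and Valiant [12] analyze power iteration for $\beta$ below roughly $p^{-2}$. Those results concern global or near-global recovery on the sphere. Ours concern exact local recovery on the cube, at much larger $p$.

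Spectral truncation was used in tensor decomposition by Schramm and Steurer [13]. Our impossibility example adapts the sums of BCH columns in the pseudorandom graphs of Alon [14] and Alon and Kahale [15].

## 3 Problem Formulation

### 3.1 Model and Updates

We equip $\mathbb R^N$ with the inner product $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and its norm $\|\cdot\|$, so patterns are unit vectors. Gradients and Hessians refer to this inner product. In particular $\nabla_i=N\,\partial/\partial x_i$. For vectors indexed by patterns, $|\cdot|_q$ is the ordinary $\ell_q$ norm.

A **network of order $n$** is a polynomial $\Phi$ of degree at most $n$, with energy $-N\Phi$. The Hebbian network is $\Phi=\sum_\mu m_\mu^n$. Write $x^{i\to\tau}$ for $x$ with coordinate $i$ replaced by $\tau$. The local field is
$$\phi_i(x)=\frac N2\Big[\Phi(x^{i\to1})-\Phi(x^{i\to-1})\Big]=\frac12\int_{-1}^1\nabla_i\Phi(x^{i\to\tau})\,d\tau. \tag{1}$$
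An update sets $x_i$ to the sign of $\phi_i(x)$ and leaves it unchanged on a tie. Asynchronous dynamics update a uniformly random neuron at each step, and a **sweep** is $N$ steps. Synchronous dynamics update all neurons at once.

For a target $\xi^\nu$, define
$$S(x)=\{i:x_i\ne\xi^\nu_i\},\qquad T(x)=\{i:\xi_i^\nu\phi_i(x)\le0\}.$$

**Definition 1 (Contraction).** Let $\alpha\in(0,1)$. The target is *$(\rho,\alpha)$-contracting* if $|T(x)|\le(1-\alpha)|S(x)|$ for every state with $|S(x)|\le\rho N$.

This implies the overlap-contraction inequality on which [1] bases its guarantees.

### 3.2 Pattern Separation

**Assumption 2 (Pairwise Separation).** The family is *$\beta$-separated*: $|\langle\xi^\mu,\xi^\nu\rangle|\le\beta$ for all $\mu\neq\nu$.

We assume nothing else about the patterns. The condition can be checked in time $O(p^2N)$.

## 4 Main Results

Throughout, $n\ge3$ is fixed. Put
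$$\kappa_n(\rho)=\frac{\rho\,(1/2-\rho)^{n-1}}{(\rho(1-\rho))^{n/2}},$$
and let $\rho_n$ be the unique root in $(0,1/4)$ of $\rho^{n-2}(1-\rho)=(1/2-\rho)^{n-1}$. Then $\rho_3=(2-\sqrt2)/4\approx0.146$, and $\rho_n\to1/4$ as $n\to\infty$.

**Theorem 3 (Hebbian Guarantee).** *Let $0<\rho<\rho_n$ and $0<\kappa<\kappa_n(\rho)$. There are $\alpha,\beta_0,B>0$ such that the following holds for $\beta\le\beta_0$ and $N\ge B/\beta$. In the Hebbian network of any $\beta$-separated family with $p\le\kappa\beta^{-n/2}$, every pattern is $(\rho,\alpha)$-contracting.*

**Theorem 4 (Matching Examples).** *Let $0<\rho<1/2$ and $\kappa>\kappa_n(\rho)$. There are $\beta_0,B>0$ such that the following hold for $\beta\le\beta_0$ and $N\ge B\beta^{-2}\ln(1/\beta)$.*

*(a) Some $\beta$-separated family of $\lfloor\kappa\beta^{-n/2}\rfloor$ patterns has a strict local minimum of the Hebbian energy at distance $\lfloor\rho N\rfloor$ from one of its patterns.*

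*(b) If $\kappa>(2-2\rho)^{n/2}\kappa_n(\rho)$, there is a $\beta$-separated family of that size in which every pattern has such a minimum at distance between $\rho N/2$ and $\rho N$.*

For example, the worst-case capacity of the cubic Hebbian network against $10\%$ errors is $(16/27+o(1))\beta^{-3/2}$.

**Theorem 5 (Optimal Learning Rule).** *There are $c_n,r_n>0$ such that the following holds for $N\ge1/\beta$. Every $\beta$-separated family with $p\le c_n\beta^{-(n-1)}$ has a network of order $n$ in which every pattern is $(r_n,3/4)$-contracting. The network is obtained from one eigendecomposition and, for odd $n$, one linear system.*

**Theorem 6 (Limit for All Learning Rules).** *There is $C_n$ such that the following holds for $\beta\le1/2$ and $N\ge C_n\beta^{-2}\ln(1/\beta)$. There is a $\beta$-separated family of at most $C_n\beta^{-(n-1)}$ patterns on which every network of order $n$ fails. Namely, some pattern has $T(\xi^\nu)\neq\emptyset$, and asynchronous updates never reach it from a certain cue with one error.*

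Contraction yields the following dynamical guarantees.

**Proposition 7 (Convergence and Adversarial Robustness).** *Let the target be $(\rho,\alpha)$-contracting.*

*(a) Synchronous dynamics correct any $d\le\rho N$ errors within $1+\alpha^{-1}\ln N$ steps.*

*(b) Asynchronous dynamics correct any $d\le\rho N$ errors within $k$ sweeps, with probability at least $1-Ne^{-\alpha k}-(1-\alpha)^{\rho N-d}$.*

*(c) Suppose a sweep starts with at most $\rho N/2$ errors, and an adaptive adversary flips at most $\alpha\rho N/8$ bits during it. With probability at least $1-Ne^{-\alpha^2\rho^2N/512}$, the sweep ends with at most $\rho N/2$ errors.*

The inequalities on $\rho$ and $\kappa$ in Theorem 3 are strict, so it also applies with a slightly larger radius. Part (b) therefore gives high-probability retrieval from all cues with up to $\rho N$ errors.

## 5 Analytical Framework

### 5.1 Interference Analysis

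An error vector can correlate strongly with a few patterns, or at scale $\sqrt\beta$ with many. The two effects use nearly orthogonal components of the vector. Their total is therefore bounded by the larger of their separate bounds, which is what gives the exact constant.

**Lemma 8 (Interference Bound).** *Consider a $\beta$-separated family with $\beta\le1$ and $p\le\kappa\beta^{-n/2}$. If $|\langle\xi^\mu,z\rangle|\le A$ for all $\mu$, then*
$$\sum_\mu|\langle\xi^\mu,z\rangle|^n\le\max\big\{A^{n-2}\|z\|^2,\ \kappa\|z\|^n\big\}+C\beta^{1/4}\|z\|^n,$$
*where $C$ depends only on $n$ and $\kappa$.*

The examples of Theorem 4 give the patterns a common bias of size almost $\sqrt\beta$. This is a tuned version of the correlated ensemble tested in [1, Experiment 4], with the common direction kept out of the stored family.

### 5.2 Spectral Truncation

A common bias produces large eigenvalues in a Gram matrix, and the rule of Theorem 5 discards them. Let $t=\lfloor n/2\rfloor$ and $K=(\langle\xi^\mu,\xi^\nu\rangle^t)_{\mu,\nu}$. Let $\Pi$ be the orthogonal projector onto the eigenspaces of $K$ with eigenvalue at most $2$. Define
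$$q(x)=\Pi\,\big(m_\mu(x)^t\big)_{\mu\le p}.$$

**Lemma 9 (Truncated Features).** *Let $\eta=\sqrt p\,\beta^t$, and let $e_\nu$ be a standard basis vector of $\mathbb R^p$. For $\|x\|\le1$,*
$$|q(x)|_2\le\sqrt2,\qquad|q_\nu(x)-m_\nu(x)^t|\le\sqrt2\,\eta .$$
*Moreover, $|\Pi e_\nu-e_\nu|_2\le\eta$ and $|q(\xi^\nu)-e_\nu|_2\le\eta$.*

The network is
$$\Phi(x)=\sum_\mu q_\mu(x)^2\quad(n\text{ even}),\qquad\Phi(x)=\sum_\mu\langle g_\mu,x\rangle\,q_\mu(x)^2\quad(n\text{ odd}). \tag{2}$$
In the odd case, the vectors $g_\mu$ solve the linear equations $\nabla\Phi(\xi^\nu)=n\xi^\nu$ for all $\nu$.

### 5.3 Contraction Analysis

Near a target, we compare (2) with the network that stores only that target.

**Lemma 10 (Local Criterion).** *There is $r_n>0$ such that the following holds for $N\ge1/r_n$. Let $\Phi=m_\nu^n+R$, where $R$ is homogeneous of degree $n$, $|R|\le5$ on the unit ball, and $\|\nabla^2R(\xi^\nu)\|\le1/10$. If $|S(x)|=sN\le r_nN$ and $\|\nabla R(\xi^\nu)\|\le\sqrt s/10$, then $|T(x)|\le sN/4$.*

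## 6 Game-Theoretic Interpretation

As observed in [1], updates are best responses in the potential game with payoffs $x_i\phi_i(x)$. A pure Nash equilibrium satisfies $S(x)\subseteq T(x)$, so a contracting target is the only pure equilibrium within distance $\rho N$. The minima in Theorem 4 are strict equilibria, which no update schedule can leave. Hence, for $\rho<\rho_n$, the value $\kappa_n(\rho)\beta^{-n/2}$ is also the sharp worst-case threshold for uniqueness of the equilibrium in this ball.

## 7 Positioning Against Gaikwad (2026)

The separation assumption of [1] requires $|m_\mu(x)|\le b<\gamma$ for all $\mu\ne\nu$ and all states with $m_\nu(x)\ge\gamma$. Put $\gamma=1-2\rho$. A $\beta$-separated family satisfies the bound with $b=2\rho+\beta$. Flipping bits to increase $|m_\mu|$ shows that $b\ge2\rho-2/N$ is always necessary. The worst-case capacity $O((\gamma/b)^{n-1})$ noted in [1] is therefore bounded when $\rho$ is fixed.

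For $\rho<1/4$ and small $\beta$, the families of Theorem 4 satisfy both that assumption and the loading condition of [1]. Its convergence theorem thus needs a further hypothesis, such as the componentwise bound in its appendix. The need arises already at loading of order $(N/\log N)^{n/4}$, even when overlaps have the same order as for random patterns.

| Property | Gaikwad (2026) | This work |
|---|---|---|
| Hypothesis | Bounds over a whole basin | Pairwise overlaps |
| Hebbian capacity from overlap bounds | $O(1)$ at fixed radius | $(\kappa_n(\rho)+o(1))\beta^{-n/2}$ |
| Best energy of order $n$ | Not considered | $\Theta(\beta^{-(n-1)})$ |
| Converse | Random patterns at $\Omega(N^{n-1})$ | Examples matching both bounds |
| Updates analyzed | Asynchronous | Asynchronous and synchronous |

## 8 Conclusion

Pairwise separation guarantees linear basins for order $\beta^{-n/2}$ patterns under the Hebbian rule, and for order $\beta^{-(n-1)}$ patterns under the best rule. Neither exponent can be improved, and the Hebbian constant is exact.

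The results have three limitations. First, the Hebbian threshold is proved only for $\rho<\rho_n$. For $n=3$, six orthogonal patterns can already fail at $\rho=1/6$ (Remark 11), and we do not settle the interval between $0.146$ and $1/6$. Second, we have not optimized $c_n$ or $r_n$. Third, Theorem 6 concerns exact retrieval, so it does not rule out a larger capacity when some residual errors are accepted.

It remains open whether an incremental learning rule can attain the exponent $n-1$.

## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 8 (Interference Bound)

By scaling, assume $\|z\|=1$. We may then assume $A\le1$. Reorder the patterns and change their signs so that the numbers $a_j=\langle\xi^j,z\rangle$ are nonnegative and nonincreasing. An average of $j$ distinct patterns has squared norm at most $1/j+\beta$. Applying this to the first $j$ patterns gives $a_j^2\le1/j+\beta$.

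Set $k=\lceil\beta^{-1/2}\rceil$ and $\ell=\lceil\beta^{-5/4}\rceil$. We split the indices into three ranges, some of which may be empty.

**Indices $j\le k$.** These contribute at most $A^{n-2}X$, where $X=\sum_{j\le k}a_j^2$.

**Indices $k<j\le k+\ell$.** Since $n\ge3$, these contribute at most
$$\sum_{k<j\le k+\ell}(1/j+\beta)^{n/2}=O\big(k^{-1/2}+\ell\beta^{3/2}\big)=O(\beta^{1/4}).$$

**Indices $j>k+\ell$.** If there are none, put $v=0$. Otherwise put
$$v=\frac1{\ell\sqrt\beta}\sum_{j=k+1}^{k+\ell}\xi^j .$$
Let $Y=\langle v,z\rangle^2$. Each index in this range has $a_j\le\sqrt{\beta Y}$, so the range contributes at most $\kappa Y^{n/2}$.

We have $\|v\|^2\le1+\beta^{1/4}$ and $|\langle v,\xi^j\rangle|\le\sqrt\beta$ for $j\le k$. The Gram matrix of $v$ and the patterns in the first range therefore has norm at most $1+\beta^{1/4}+k\beta+\sqrt{k\beta}$. Hence $X+Y\le1+O(\beta^{1/4})$, and
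$$A^{n-2}X+\kappa Y^{n/2}\le\max\{A^{n-2},\kappa\}+O(\beta^{1/4}).\qquad\blacksquare$$

### A.2 Proof of Theorem 3 (Hebbian Guarantee)

Here $o(1)$ refers to $\beta\to0$ and $N\beta\to\infty$, uniformly in the family and the state. After changing signs of coordinates, the target is $\xi^\nu=\mathbf 1$. All sums and $\ell_n$ norms below run over $\mu\ne\nu$. Fix $x$ with error set $S$ of size $sN\le\rho N$. The hypotheses give
$$\lambda:=\max\left\{\frac{\rho^{n-2}(1-\rho)}{(1/2-\rho)^{n-1}},\ \frac{\kappa}{\kappa_n(\rho)}\right\}<1 .$$

**Step 1: Few errors.** Suppose $s\le\beta$. Since $1/N\le\beta$, every $y=x^{i\to\tau}$ with $|\tau|\le1$ satisfies
$$m_\nu(y)\ge1-4\beta,\qquad|m_\mu(y)|\le5\beta\quad(\mu\ne\nu). \tag{3}$$
Thus $\nabla_i\Phi(y)/n\ge(1-4\beta)^{n-1}-p(5\beta)^{n-1}=1-o(1)$. By (1), $T(x)=\emptyset$. From now on, assume $s>\beta$.

**Step 2: Overlaps with a set.** Let $W$ be a set of $wN$ neurons with $0<w\le s$, and put $a_\mu(W)=\langle\xi^\mu,\mathbf 1_W\rangle$. The vector $z=\mathbf 1_W-w\mathbf 1$ has $\|z\|^2=w(1-w)$ and $|\langle\xi^\mu,z\rangle|\le w(1+\beta)$. Lemma 8, applied to the non-target patterns, gives
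$$\sum_\mu|\langle\xi^\mu,z\rangle|^n\le w\Big[\max\big\{w^{n-2}(1-w),\ \kappa w^{n/2-1}(1-w)^{n/2}\big\}+o(1)\Big].$$
Both entries of the maximum are nondecreasing on $[0,1/4]$, so we may replace $w$ by $s$ in them. After division by $(1/2-s)^{n-1}$ they remain nondecreasing in $s$. The maximum is therefore at most
$$H:=\lambda(1/2-s)^{n-1}.$$

The vector $b=(\langle\xi^\mu,\mathbf 1\rangle)_\mu$ has $|b|_n\le p^{1/n}\beta=O(\sqrt\beta)$. This is $o(s^{1/n})$, because $s>\beta$ and $n\ge3$. Now $a_\mu(W)=\langle\xi^\mu,z\rangle+wb_\mu$ and $m_\mu(x)=b_\mu-2a_\mu(S)$. The triangle inequality yields
$$|a(W)|_n\le\big((H+o(1))w\big)^{1/n},\qquad|m(x)|_n\le2\big((H+o(1))s\big)^{1/n}. \tag{4}$$

**Step 3: The discrete field.** Changing one coordinate moves each overlap by at most $2/N$. By (1), Hölder's inequality and (4),
$$|\phi_i(x)-\nabla_i\Phi(x)|=O\Big(\frac1N\Big[1+\sum_\mu\big(|m_\mu(x)|+2/N\big)^{n-2}\Big]\Big)=O\Big(\frac{p^{2/n}}N\Big)=o(1).$$

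**Step 4: Contraction.** Suppose $T(x)\neq\emptyset$, and choose $W\subseteq T(x)$ of size $wN=\min\{|T(x)|,|S|\}$. By Step 3,
$$w(1-2s)^{n-1}+\sum_\mu a_\mu(W)\,m_\mu(x)^{n-1}=\frac1n\langle\mathbf 1_W,\nabla\Phi(x)\rangle\le o(1)\,w .$$
By Hölder's inequality and (4), the sum has absolute value at most
$$\big(\lambda(1-2s)^{n-1}+o(1)\big)\,w^{1/n}s^{1-1/n}.$$
Since $1-2s\ge1/2$, we obtain $w/s\le(w/s)^{1-1/n}\le\lambda+o(1)$. For suitable $\beta_0$ and $B$, this is at most $(1+\lambda)/2<1$. Hence $W=T(x)$, and the theorem holds with $\alpha=(1-\lambda)/2$. $\blacksquare$

### A.3 Proof of Theorem 4 (Matching Examples)

We choose constants in the following order: $\theta<1$ close to $1$, a small $\varepsilon<1-\theta$, a large $B$, and a small $\beta_0$. Here $o(1)$ refers to $\beta\to0$.

**Step 1: Planting a direction.** Let $v$ be a unit vector whose entries are bounded in terms of $\rho$, and let $P=\kappa\beta^{-n/2}+O(1)$ be an integer. Choose $f_i$ within $1/P$ of $\sqrt{\theta\beta}\,v_i$ so that $Pf_i$ is a possible sum of $P$ signs. Independently for each $i$, draw $(\xi_i^1,\dots,\xi_i^P)$ uniformly from the sign vectors with that sum. Then
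$$\mathbb E\,\xi_i^\mu=f_i,\qquad\mathbb E\,\xi_i^\mu\xi_i^\nu=\frac{Pf_i^2-1}{P-1}\quad(\mu\ne\nu).$$
Since $1/P=o(\beta)$, pairwise overlaps have mean $\theta\beta+o(\beta)$.

The proof uses $O(P^2)$ overlaps, each an average of $N$ independent signs. By Hoeffding's inequality, each deviates from its mean by more than $\varepsilon\beta$ with probability at most $2\beta^{\varepsilon^2B/2}$. For large $B$ we can fix an outcome in which none does. In particular, these $P$ patterns are $\beta$-separated.

**Step 2: The planted field.** Let $J\subseteq\{1,\dots,P\}$ omit at most one index. Suppose a state $x$ satisfies $|m_\mu(x)-h\sqrt{\theta\beta}|\le2\varepsilon\beta$ for all $\mu\in J$, where $0\le h\le1$. For $y=x^{i\to\tau}$ with $|\tau|\le1$, we then have
$$m_\mu(y)^{n-1}=(h\sqrt{\theta\beta})^{n-1}+O(\varepsilon\beta^{n/2}).$$
Also $\sum_{\mu\in J}\xi_i^\mu=P\sqrt{\theta\beta}\,v_i+O(1)$. Therefore, for every $i$,
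$$\sum_{\mu\in J}\xi_i^\mu m_\mu(y)^{n-1}=\kappa\theta^{n/2}h^{n-1}v_i+O(\varepsilon)+o(1), \tag{5}$$
where the constant in $O(\varepsilon)$ depends only on $n$ and $\kappa$.

**Step 3: Part (a).** Take $\theta$ with $\kappa\theta^{n/2}>\kappa_n(\rho)$. Let $|S|=sN=\lfloor\rho N\rfloor$, and set
$$x=\mathbf 1-2\cdot\mathbf 1_S,\qquad v=\frac{s\mathbf 1-\mathbf 1_S}{\sqrt{s(1-s)}} .$$
Use $P=\lfloor\kappa\beta^{-n/2}\rfloor-1$ planted patterns and add the target $\mathbf 1$. Since $\langle v,\mathbf 1\rangle=0$, the family remains $\beta$-separated.

Equation (5) applies with $h=\langle v,x\rangle=2\sqrt{s(1-s)}$. For $i\in S$, it gives
$$\frac{\phi_i(x)}n=(1-2\rho)^{n-1}\Big(1-\frac{\kappa\theta^{n/2}}{\kappa_n(\rho)}\Big)+O(\varepsilon)+o(1)<0 .$$
For $i\notin S$ we have $v_i>0$, so $\phi_i(x)>0$. Thus $x$ is a strict local minimum of the energy.

**Step 4: Part (b).** Note that $(2-2\rho)^{n/2}\kappa_n(\rho)=(1-2\rho)^{n-1}(2\rho)^{1-n/2}$. By continuity, we can choose $\sigma\in(\rho,2\rho)$ and $\theta$ such that
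$$\kappa\theta^{n/2}\sigma^{n/2-1}>(1-\sigma)^{n-1}.$$
Take a set $U$ of $\lfloor\sigma N\rfloor$ neurons, $v=\mathbf 1_U/\|\mathbf 1_U\|$, and $P=\lfloor\kappa\beta^{-n/2}\rfloor$. Let $x^\nu$ equal $+1$ on $U$ and $\xi^\nu$ elsewhere. Then $m_\nu(x^\nu)=1-\sigma+o(1)$, so $x^\nu$ is at distance $(\sigma/2+o(1))N$ from $\xi^\nu$.

For $\mu\ne\nu$, the mean of $m_\mu(x^\nu)$ is $\|\mathbf 1_U\|\sqrt{\theta\beta}+o(\beta)$. Equation (5), with $h=\|\mathbf 1_U\|$, gives
$$\frac{\phi_i(x^\nu)}n=\xi_i^\nu(1-\sigma)^{n-1}+\kappa\theta^{n/2}\sigma^{n/2-1}\mathbf 1_U(i)+O(\varepsilon)+o(1).$$
This has the sign of $x_i^\nu$ for all $i$ and $\nu$. $\blacksquare$

### A.4 Proof of Lemma 9 (Truncated Features)

Let $V$ map a $t$-tensor $Z$ to $(\langle(\xi^\mu)^{\otimes t},Z\rangle)_\mu$. Then $VV^*=K$ and $q(x)=\Pi Vx^{\otimes t}$. The first claim follows from $\|\Pi V\|^2=\|\Pi K\Pi\|\le2$.

Expand $e_\nu$ in an orthonormal eigenbasis of $K$, with coefficients $c_j$ and eigenvalues $\lambda_j$. Separation gives
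$$\sum_jc_j^2(\lambda_j-1)^2=|(K-I)e_\nu|_2^2\le\eta^2 .$$
For $\lambda>2$ we have $1\le(\lambda-1)^2$ and $\lambda\le2(\lambda-1)^2$. Hence
$$\|V^*(I-\Pi)e_\nu\|^2=\sum_{\lambda_j>2}c_j^2\lambda_j\le2\eta^2,\qquad|(I-\Pi)e_\nu|_2^2=\sum_{\lambda_j>2}c_j^2\le\eta^2 .$$
These give the second and third claims. Finally, $q(\xi^\nu)=\Pi Ke_\nu$, so
$$|q(\xi^\nu)-e_\nu|_2^2=\sum_{\lambda_j\le2}c_j^2(\lambda_j-1)^2+\sum_{\lambda_j>2}c_j^2\le\eta^2.\qquad\blacksquare$$

### A.5 Proof of Lemma 10 (Local Criterion)

In this subsection and the next, $C$ denotes constants depending only on $n$. We use a standard consequence of the polarization identity. If a homogeneous polynomial map of degree at most $n$ is bounded by $M$ on the unit ball, then its first three derivatives have norm at most $CM$ there.

Write $u=\xi^\nu$. If $y\in[-1,1]^N$ differs from $u$ in at most $2r_nN$ coordinates, then $\|y-u\|\le\sqrt{8r_n}$. Choose $r_n$ so small that all such $y$ satisfy
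$$\|\nabla^2R(y)\|\le\tfrac1{10}+C\sqrt{r_n}\le\tfrac15,\qquad n\,m_\nu(y)^{n-1}\ge2 .$$
These points include the segments from $u$ to $x$ and from $x$ to $x^{i\to\tau}$, for $|\tau|\le1$. Since $\|x-u\|=2\sqrt s$, we get
$$\|\nabla R(x)\|\le\sqrt s/10+2\sqrt s/5=\sqrt s/2 .$$
Since $\|x^{i\to\tau}-x\|\le2/\sqrt N$, and $|v_i|\le\sqrt N\|v\|$ for every $v$, we also get $|\nabla_iR(x^{i\to\tau})-\nabla_iR(x)|\le2/5$. By (1),
$$u_i\phi_i(x)\ge2-\tfrac25-|\nabla_iR(x)| .$$
Every $i\in T(x)$ therefore has $|\nabla_iR(x)|\ge1$. It follows that $|T(x)|\le N\|\nabla R(x)\|^2\le sN/4$. $\blacksquare$

### A.6 Proof of Theorem 5 (Optimal Learning Rule)

Put $\delta=(p\beta^{n-1})^{1/2}$. Choosing $c_n$ small makes $\delta$, $\beta$ and $1/N$ as small as needed. Fix a target $u=\xi^\nu$, and let $\bar q$ be $q$ with coordinate $\nu$ deleted. Lemma 9 gives
$$|\bar q(u)|_2\le\eta,\qquad\|D\bar q(u)\|,\ \|D^2\bar q(u)\|\le C,\qquad\sup_{\|x\|\le1}|q_\nu(x)^2-m_\nu(x)^{2t}|\le C\eta. \tag{6}$$

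**Case 1: $n=2t+1$.** Here $\eta=\delta$. For $g=(g_1,\dots,g_p)$, write $\|g\|_*=\max_\mu\|g_\mu\|$, and let $\Phi_g$ be the odd form in (2). Then $|\Phi_g|\le2\|g\|_*$ on the unit ball. Decompose
$$\Phi_g(x)=\langle g_\nu,x\rangle\,m_\nu(x)^{2t}+R_1(x)+R_2(x),$$
where
$$R_1=\langle g_\nu,x\rangle(q_\nu^2-m_\nu^{2t}),\qquad R_2=\sum_{\mu\ne\nu}\langle g_\mu,x\rangle q_\mu^2 .$$

By (6), the first two derivatives of $R_1$ at $u$ have norm at most $C\delta\|g\|_*$. Every term of $\nabla R_2(u)$ contains an undifferentiated factor $q_\mu(u)$, so Cauchy–Schwarz gives $\|\nabla R_2(u)\|\le C\delta\|g\|_*$. In the second derivative along $w$, the only term without such a factor is $2\sum_{\mu\ne\nu}\langle g_\mu,u\rangle(Dq_\mu(u)[w])^2$. Thus
$$\|\nabla^2R_2(u)\|\le C\delta\|g\|_*+C\max_{\mu\ne\nu}|\langle g_\mu,u\rangle|. \tag{7}$$

Consider the linear maps
$$Lg=\big(\nabla\Phi_g(\xi^\nu)\big)_\nu,\qquad L_0g=\big(g_\nu+2t\langle g_\nu,\xi^\nu\rangle\xi^\nu\big)_\nu .$$
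The gradient estimates hold for every $\nu$, so $\|L-L_0\|\le C\delta$ in the operator norm induced by $\|\cdot\|_*$. Each block of $L_0$ has eigenvalues $1$ and $n$, so $\|L_0^{-1}\|\le1$. For small $\delta$, the map $L$ is therefore invertible, with $\|L^{-1}\|\le2$.

Let $\xi=(\xi^1,\dots,\xi^p)$ and choose $g=L^{-1}(n\xi)$. Since $L_0\xi=n\xi$,
$$\|g-\xi\|_*=\|L^{-1}(L_0-L)\xi\|_*\le C\delta .$$
The remainder is
$$R=\Phi_g-m_\nu^n=\langle g_\nu-u,x\rangle m_\nu^{2t}+R_1+R_2 .$$
It satisfies $|R|\le5$ on the unit ball, and $\nabla R(u)=0$ by the choice of $g$. By (7), $\|\nabla^2R(u)\|\le C(\delta+\beta)\le1/10$. Lemma 10 now applies for all $0\le s\le r_n$.

**Case 2: $n=2t$ with $t\ge2$.** Here $\eta=\delta\sqrt\beta$. The remainder is
$$R=\Phi-m_\nu^n=(q_\nu^2-m_\nu^n)+|\bar q|_2^2,$$
and $|R|\le3$ on the unit ball. By (6),
$$\|\nabla R(u)\|\le C\delta\sqrt\beta,\qquad\|\nabla^2R(u)\|\le C\eta+2\|D\bar q(u)\|^2 .$$

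For a unit vector $w$, we have $Dq(u)[w]=t\,\Pi(\langle u,w\rangle e_\nu+z)$. Here $z_\nu=0$, and $z_\mu=\langle\xi^\mu,u\rangle^{t-1}\langle\xi^\mu,w\rangle$ for $\mu\ne\nu$. The Gram matrix of the patterns has norm at most $1+p\beta$, so
$$|z|_2^2\le\beta^{n-2}(1+p\beta)\le\beta^2+\delta^2 .$$
Together with $|\Pi e_\nu-e_\nu|_2\le\eta$, this gives $\|D\bar q(u)\|\le t(\eta+\beta+\delta)$. For small $c_n$, Lemma 10 therefore applies whenever $\beta\le s\le r_n$.

It remains to treat $s<\beta$. Let $y=x^{i\to\tau}$ with $|\tau|\le1$. The bounds (3) hold, and with $|\Pi e_\nu-e_\nu|_2\le\eta$ they imply
$$|q(y)-m_\nu(y)^te_\nu|_2\le(1+5^t)\eta .$$
Because $\Pi$ is an orthogonal projector, $\nabla\Phi(y)=n\sum_\mu m_\mu(y)^{t-1}q_\mu(y)\,\xi^\mu$. Cauchy–Schwarz gives
$$\Big|\frac{\nabla_i\Phi(y)}n-m_\nu(y)^{n-1}u_i\Big|\le\big(1+\sqrt p\,(5\beta)^{t-1}\big)(1+5^t)\eta\le C(\eta+\delta^2).$$
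For small $c_n$ this is less than $(1-4\beta)^{n-1}$. By (1), $T(x)=\emptyset$. $\blacksquare$

### A.7 Proof of Theorem 6 (Limit for All Learning Rules)

Let $d=n-1$, and let $Q$ be the power of two with $12d^2/\beta\le Q<24d^2/\beta$. Put $\psi(z)=(-1)^{\operatorname{Tr}z}$ on $\mathbb F_Q$. Weil's bound [16, Theorem 5.38] states that a polynomial $f$ over $\mathbb F_Q$ of odd degree $e$ satisfies $|\sum_z\psi(f(z))|\le(e-1)\sqrt Q$.

**Step 1: Construction.** For $c\in\mathbb F_Q^d$ and $b\in\{0,1\}$, let
$$f_{c,b}(z)=\sum_{j=1}^dc_jz^{2j-1}+bz^{2d+1}.$$
Give each neuron $i<N$ an independent uniform label $(y_i,z_i)\in\mathbb F_Q^2$. Define $2Q^d$ patterns by
$$\xi_i^{c,b}=\psi\big(f_{c,b}(y_i)+f_{c,b}(z_i)\big)\quad(i<N),\qquad\xi_N^{c,b}=(-1)^b .$$

**Step 2: Separation.** The difference $f$ of two of these polynomials has odd degree at most $2d+1$. At a neuron $i<N$, the expected product of the two patterns is
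$$\Big(Q^{-1}\sum_z\psi(f(z))\Big)^2\in[0,\,4d^2/Q]\subseteq[0,\beta/3].$$
Take $C_n$ large. Hoeffding's inequality and a union bound give labels for which every pairwise average over $i<N$ is within $\beta/3$ of its mean. The last neuron contributes at most $1/N\le\beta/3$, so the family is $\beta$-separated.

**Step 3: Equal moments.** Consider a monomial of degree at most $d$ in the first $N-1$ coordinates. At $\xi^{c,b}$ it equals $\psi(\sum_{z\in Z}f_{c,b}(z))$, where $Z$ is the set of nonzero field elements occurring an odd number of times among its labels. Thus $|Z|\le2d$. If $Z$ is empty, the value is always $1$.

If $Z$ is nonempty, then $\sum_{z\in Z}z^{2j-1}\neq0$ for some $1\le j\le d$. Otherwise, repeated squaring would make the power sums of all orders $1,\dots,2d$ vanish, contradicting the nonsingularity of a Vandermonde matrix. The average of the monomial over $c$ is therefore $0$.

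In both cases, the average over $c$ does not depend on $b$.

**Step 4: Failure of retrieval.** In any network of order $n$, the field $\phi_N$ is a polynomial of degree at most $d$ in the first $N-1$ coordinates. By Step 3,
$$\sum_{c,b}\xi_N^{c,b}\,\phi_N(\xi^{c,b})=0 .$$
Some pattern $\xi$ therefore has $\xi_N\phi_N(\xi)\le0$. Flipping its last bit gives a cue $x$ with $\Phi(x)\ge\Phi(\xi)$. Every asynchronous flip strictly increases $\Phi$, so the dynamics never reach $\xi$ from $x$. $\blacksquare$

### A.8 Proof of Proposition 7 (Convergence and Adversarial Robustness)

**Part (a).** After a synchronous step, the error set is contained in $T(x)$. The number of errors thus shrinks by a factor $1-\alpha$ at each step.

**Part (b).** Let $D=|S|\le\rho N$. One update raises $D$ with probability at most $|T\setminus S|/N$ and lowers it with probability at least $|S\setminus T|/N$. Hence the new count satisfies
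$$\mathbb E[D'\mid x]\le(1-\alpha/N)D. \tag{8}$$
Contraction also gives $|T\setminus S|\le(1-\alpha)|S\setminus T|$. It follows that $(1-\alpha)^{-D}$, stopped when $D$ first exceeds $\rho N$, is a supermartingale. The probability of such an exit is at most $(1-\alpha)^{\rho N-d}$. By (8) and Markov's inequality, the probability that no exit occurs and errors remain after $k$ sweeps is at most $Ne^{-\alpha k}$.

**Part (c).** Let $D_j$ be the error count after update $j$. Let $a_j$ count the adversarial flips just before that update, and let $a_{N+1}$ count those after the last one. Let $Z_j$ be $D_j$ minus its conditional expectation just before update $j$. These are martingale differences with $|Z_j|\le2$. Put $\omega=1-\alpha/N$.

By Azuma's inequality and a union bound, with the stated probability we have $\sum_{j\le k}\omega^{k-j}Z_j\le\alpha\rho N/8$ for all $k\le N$. On this event, induction using (8) gives
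$$D_k+a_{k+1}\le\omega^kD_0+\sum_{j\le k+1}a_j+\sum_{j\le k}\omega^{k-j}Z_j\le\omega^k\frac{\rho N}2+\frac{\alpha\rho N}4 .$$
The right side is at most $\rho N$, so (8) remains available at the next step. At $k=N$ it is at most $\rho N/2$, since $\omega^N\le e^{-\alpha}\le1-\alpha/2$. $\blacksquare$

### A.9 Restrictions on the Radius and the Order

**Remark 11 (Radius).** Let $n=3$, let $N$ be a large multiple of $12$, and let $|S|=N/6$. Store $\mathbf 1$ and five patterns equal to $-1$ on $S$. Outside $S$, let the entries of these five run equally often through the ten sign vectors with sum $1$. The six patterns are orthogonal. At $x=\mathbf 1-2\cdot\mathbf 1_S$, the target overlap is $2/3$ and the other five are $1/3$. Up to $O(1/N)$, the value $\phi_i(x)/3$ is $-1/9$ on $S$ and $5/9$ elsewhere. So $x$ is a strict equilibrium, and Theorem 3 cannot extend to $\rho=1/6$.

**Remark 12 (Order).** Theorem 5 has no analogue for $n=2$. Take the rows of a normalized $p\times p$ Hadamard matrix and repeat each column $N/p$ times. Flip the block belonging to one nonconstant column. Averaged over the patterns, this leaves every polynomial of degree at most two unchanged. Some pattern therefore has a cue at distance $N/p$ whose energy is no higher than its own, and asynchronous updates cannot return from that cue. This happens although all pairwise overlaps vanish.
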